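\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Skipping One Update: A Short Proof of the Affine EKF Condition for Observability Maintenance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The affine extended Kalman filter (EKF) of Song, Zhao and Huang rests on the theorem that an EKF keeps the correct unobservable dimension if and only if the unobservable subspace of the system, written in the charts of the filter, is constant. The theorem concerns discrete systems with smoothly invertible dynamics whose observability ranks do not depend on the trajectory and stop growing after order one. It also requires one of two additional conditions on the measurement Jacobian. In this work, we give a shorter proof that needs neither additional condition. As in the original proof, the updated estimates are treated as free variables. We test the filter on a run whose second update is zero. Its third-order observability matrix then splits into two first-order observability matrices of the system, up to an invertible factor, and a comparison of their nullspaces gives necessity. An example shows that, once the additional conditions are dropped, order three cannot be replaced by order two.
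\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} extended Kalman filter (EKF) linearizes each state twice, at the predicted estimate and then at the updated one. If the system is only partially observable, the disagreement between these points can make an unobservable direction look observable. The filter then reports too small an uncertainty \cite{Huang}.

Song, Zhao and Huang \cite[Theorem 3]{Song} determined which linearizations avoid this loss of dimension. Under three standing assumptions on the system (Assumptions \ref{a1}--\ref{a3} below), they are exactly the ones in which the unobservable subspace does not vary with the state. The necessity part is proved there under one of two further conditions, called (i) and (ii). These conditions serve to handle a matrix whose two block rows are evaluated at different estimates of the same state.

This paper shows that such a matrix need not be considered at all. If the second update of the filter is zero, the observability matrix can be cut into two halves, each of which comes from a true trajectory. Under Assumptions \ref{a1}--\ref{a3}, the contributions are the following.
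\begin{itemize}
\item We prove the full theorem of \cite{Song} without conditions (i) and (ii), and hence without a case distinction. The proof consists of one dimension count, used twice, and a known invariance argument. It is contained in Appendices \ref{appA}--\ref{appC} and quotes no earlier result.
\item We show that the observability constraint at order three implies the constraint at all orders, and that the constraint at orders up to two does not.
\end{itemize}
The first two theorems of \cite{Song}, which are the two halves of its criterion, are recovered as well. As a supplement, we check that on a connected state space it is enough to consider estimates that the Kalman update can actually produce, if the initial covariance and the measurements are arbitrary.

\section{Related Works}
\subsection{Inconsistency Issue}
Julier and Uhlmann \cite{Julier} exhibited the overconfidence of the EKF in simultaneous localization and mapping (SLAM). Huang \textit{et al.} \cite{Huang} traced it to a missing unobservable direction and proposed matching the unobservable dimension as a design rule. Tian \textit{et al.} \cite{USE} later followed the unobservable subspace through the individual steps of a visual-inertial estimator. They found that prediction carries it along with the estimate, while the update leaves it at the old evaluation point. The same picture lies behind our proof.

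\subsection{Conditions for Observability Maintenance}
Barrau and Bonnabel \cite{Barrau} obtained the correct unobservable directions in SLAM by changing the error variable. For systems with a symmetry group, Brossard \textit{et al.} \cite[Theorem 1]{Brossard} proved that the symmetry directions stay unobservable to the filter whenever they span a fixed subspace. Their reason is that every propagation Jacobian preserves this subspace and every measurement Jacobian annihilates it. The sufficiency proof in \cite{Song} has the same form, and so does ours.

The closest work is \cite{Song}, to which the criterion, its setting and the standing assumptions are due. We also keep the last step of its necessity proof, where a subspace is shown to be constant by equating it with one that does not involve the updated estimate.

Hao \textit{et al.} \cite[Theorem 3]{Hao} state a related criterion without conditions (i) and (ii). It concerns the infinite horizon, and it defines matching as equality of subspaces, whereas \cite{Song} asks for equality of dimensions at each finite order. It comes after a lemma and two theorems, which assert that the subspace of the filter is constant and lies in that of the system. Our comparison with \cite{Hao} is based on these statements only, and our proof needs no such intermediate theorems. Constancy has since been used as a design principle for equivariant filters \cite{EqF}.

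To our knowledge, the splitting of the third-order matrix by a zero update has not been used in these works. It is the only ingredient of the main proof that we claim as new.

\section{Preliminary Knowledge}
This section fixes the setting, which is that of \cite{Song}. We work with one atlas throughout and omit it from the notation.

\subsection{Manifolds}
Let $\mathcal M$ be a smooth manifold of dimension $m$.

\begin{definition}
An atlas assigns to each $X\in\mathcal M$ a smooth chart $\rho_X:\mathcal U_X\to\mathbb R^m$ on an open neighborhood of $X$, with $\rho_X(X)=0$.
\end{definition}

No regularity of the assignment $X\mapsto\rho_X$ is required.

\subsection{Extended Kalman Filter on Manifolds}
Consider the system
\begin{equation}\label{sys}
X_{n+1}=f_{u_n}(X_n),\qquad z_n=h(X_n),
\end{equation}
where $f_u:\mathcal M\to\mathcal M$ and $h:\mathcal M\to\mathbb R^p$ are differentiable and $u$ is the control input. The Jacobians in the given atlas are
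\begin{align*}
F(X,u)&=D\big(\rho_{f_u(X)}\circ f_u\circ\rho_X^{-1}\big)(0),\\
H(X)&=D\big(h\circ\rho_X^{-1}\big)(0).
\end{align*}
From the updated estimate $X_{n|n}$ and the input $u_n$ supplied to it, the EKF predicts $X_{n+1|n}=f_{u_n}(X_{n|n})$. With the convention $X_{0|-1}=X_{0|0}$, its Jacobians are
\begin{equation}\label{jac}
\hat F_n=F(X_{n|n},u_n),\qquad \hat H_n=H(X_{n|n-1}).
\end{equation}

\begin{definition}\label{run}
A \emph{run} is any sequence of pairs $(X_{n|n},u_n)$, $n\ge0$, of states and inputs. It is a \emph{trajectory} if all its updates are zero, i.e., $X_{n|n}=X_{n|n-1}$ for every $n$.
\end{definition}

The trajectories are precisely the solutions of (\ref{sys}). In a general run the updated estimates are free variables, as they are in \cite[Appendix B]{Song}. We return to this convention in Sec.~\ref{generated}.

\subsection{Observability Analysis}
The $k$-order observability matrix and unobservable subspace of a run are
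\begin{equation}\label{obs}
\hat O_k=\begin{bmatrix}\hat H_0\\ \hat H_1\hat F_0\\ \vdots\\ \hat H_k\hat F_{k-1}\cdots\hat F_0\end{bmatrix},
\qquad \hat N_k=\nul(\hat O_k).
\end{equation}
On a trajectory they belong to the underlying system, and we write $O_k$ and $N_k$. In particular, a trajectory starting with $(X,u)$ has
\begin{equation}\label{O1}
O_1(X,u)=\begin{bmatrix}H(X)\\ H(f_u(X))\,F(X,u)\end{bmatrix},
\end{equation}
with nullspace $N_1(X,u)$. No update enters (\ref{obs}) before order two, so every run satisfies
\begin{equation}\label{low}
\hat O_0=H(X_{0|0}),\qquad \hat O_1=O_1(X_{0|0},u_0).
\end{equation}

\begin{definition}\label{OC}
The EKF \emph{satisfies the observability constraint} if, for each $k\ge0$, the dimension of $\hat N_k$ on every run equals that of $N_k$ on every trajectory.
\end{definition}

\section{Sufficient and Necessary Conditions for Observability Maintenance}
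We first use a small system to see at which order the constraint can fail, and then state the general results.

\subsection{Motivating Example}\label{example}
Let $\mathcal M=\mathbb R^3$ with standard basis $e_1,e_2,e_3$, and let $T$ exchange the first two coordinates. Take $f_u(X)=TX+u$, $h(X)=e_1^\top X$, and the atlas
\[
\rho_X(Y)=A_X(Y-X),\qquad A_X=I+h(X)\,e_1e_3^\top .
\]
Then $F(X,u)=A_{f_u(X)}TA_X^{-1}$ and $H(X)=e_1^\top A_X^{-1}$. On a trajectory from $X$, the rows of $O_kA_X$ alternate between $e_1^\top$ and $e_2^\top$. Hence, for all $k\ge1$,
\[
N_k=\spn\{e_3+h(X)e_1\},
\]
which is a line that varies with the state.

On a run, put $\delta_n=h(X_{n|n-1})-h(X_{n|n})$. Since $A_{X_{n|n}}^{-1}A_{X_{n|n-1}}=I+\delta_ne_1e_3^\top$, we obtain
\[
\hat O_3\,A_{X_{0|0}}=
\begin{bmatrix}1&0&0\\0&1&0\\1&0&0\\0&1&\delta_1\end{bmatrix}.
\]
Every run thus has the correct unobservable dimension at orders $0$, $1$ and $2$. A first update with $\delta_1\ne0$ is detected only at order three, where the upper two rows and the lower two rows have different nullspaces. The general proof compares these same two halves.

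\subsection{Sufficient and Necessary Conditions}
The standing assumptions of \cite{Song} are as follows.

\begin{assumption}\label{a1}
Each $f_u$ is invertible, with invertible Jacobians $F(X,u)$.\footnote{The assumption in \cite{Song} is worded as invertibility of $f_u$. Its Appendix B takes this to include invertibility of the Jacobian.}
\end{assumption}

\begin{assumption}\label{a2}
For each $k\ge0$, $\dim N_k$ has the same value $d_k$ on all trajectories.
\end{assumption}

\begin{assumption}\label{a3}
The numbers $d_k$, $k\ge1$, have a common value $d$.
\end{assumption}

The forward invariance of unobservable subspaces is standard (see, e.g., \cite[Eq.~(25)]{Hao}). Under these assumptions it is an equality.

\begin{lemma}\label{transport}
Under Assumptions \ref{a1}--\ref{a3}, for every state $X$ and all inputs $u,v$,
\begin{equation}\label{tr}
F(X,u)\,N_1(X,u)=N_1(f_u(X),v).
\end{equation}
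\end{lemma}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

The necessary condition uses the constraint at a single order.

\begin{theorem}\label{nec}
Under Assumptions \ref{a1}--\ref{a3}, if $\dim\hat N_3=d$ on every run, then $N_1(X,u)$ is one subspace $\bar N$ for all $X$ and $u$.
\end{theorem}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

Conversely, constancy at order one determines all higher orders.

\begin{theorem}\label{suf}
Under Assumptions \ref{a1}--\ref{a3}, suppose $N_1(X,u)=\bar N$ for all $X$ and $u$. Then, for all $k\ge1$, we have $\hat N_k=\bar N$ on every run and $N_k=\bar N$ on every trajectory.
\end{theorem}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

Together they give \cite[Theorem 3]{Song} with conditions (i) and (ii) deleted.

\begin{theorem}\label{main}
Under Assumptions \ref{a1}--\ref{a3}, the EKF of a given atlas satisfies the observability constraint if and only if there is a subspace $\bar N\subset\mathbb R^m$ such that $N_k=\bar N$ on every trajectory for all $k\ge1$. In that case also $\hat N_k=\bar N$ on every run for all $k\ge1$.
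\end{theorem}
\begin{proof}
If the constraint holds, apply Theorem \ref{nec} and then Theorem \ref{suf}. If $N_k\equiv\bar N$, Theorem \ref{suf} gives the constraint for $k\ge1$. For $k=0$ it holds by (\ref{low}) and Assumption \ref{a2}.
\end{proof}

\begin{remark}
The left side of (\ref{tr}) does not involve $v$, and $f_u$ is onto. Thus $N_1$ never depends on the input, and neither does $N_k$ for $k\ge1$, which lies in $N_1$ and has the same dimension. Constancy in Theorem \ref{main} is therefore the same as independence of the initial state.
\end{remark}

\section{Discussion}
This section explains which steps of the earlier proof have been removed, and examines the convention of Definition \ref{run}. Nothing in it is needed for Theorem \ref{main}.

\subsection{Comparison with the Original Proof}
The necessity proof of \cite{Song} first identifies the subspaces of the filter and of the system at all orders $k\ge1$. It then examines the last two block rows of $\hat O_2$, which are
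\begin{equation}\label{mixed}
\begin{bmatrix}H(X_{1|0})\\ H(X_{2|1})\,F(X_{1|1},u_1)\end{bmatrix}\hat F_0 .
\end{equation}
The bracket mixes $X_{1|0}$ with $X_{1|1}$. It is not of the form (\ref{O1}), so the standing assumptions do not give its rank. To place its nullspace inside $N_1(X_{1|1},u_1)$, one of the following is assumed:
\begin{itemize}
\item[(i)] $\nul H(X)$ is the same for all $X$;
\item[(ii)] $\nul\big(H(f_u(X))F(X,u)\big)\subset\nul H(X)$ for all $X,u$.
\end{itemize}
Under (i) the first row of the bracket can be exchanged for $H(X_{1|1})$. Under (ii) the second row suffices by itself. The sufficiency proof then makes a separate computation with $O_2$ to obtain invariance.

In the present proof, the preliminary identification, the mixed matrix (\ref{mixed}) and the two cases are all absent. The computation with $O_2$ is made once, in Lemma \ref{transport}, and serves both directions. Necessity repeats it with one more block row.

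That additional row cannot be avoided. The system of Sec.~\ref{example} satisfies Assumptions \ref{a1}--\ref{a3} and the constraint up to order two, yet its unobservable subspace is not constant. It also lies outside the scope of \cite[Theorem 3]{Song}. Condition (i) fails because $\nul H(X)=\spn\{e_2,\,e_3+h(X)e_1\}$. Condition (ii) fails because $H(f_u(X))F(X,u)=e_2^\top$ annihilates $e_1$, while $H(X)e_1=1$.

\subsection{Runs Generated by the Kalman Update}\label{generated}
In an implementation, the updated estimate is determined by the covariance and the innovation $y_n=z_n-h(X_{n|n-1})$ through
\begin{equation}\label{kalman}
\begin{aligned}
P_{n|n-1}&=\hat F_{n-1}P_{n-1}\hat F_{n-1}^\top+Q_{n-1},\\
S_n&=\hat H_nP_{n|n-1}\hat H_n^\top+\Omega_n,\\
K_n&=P_{n|n-1}\hat H_n^\top S_n^{-1},\\
X_{n|n}&=\rho_{X_{n|n-1}}^{-1}(K_ny_n),\\
P_n&=(I-K_n\hat H_n)P_{n|n-1}.
\end{aligned}
\end{equation}
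Here $\Omega_n$ is a given positive definite matrix, and $Q_{n-1}$ is a positive semidefinite matrix determined by the noise model, $X_{n-1|n-1}$ and $u_{n-1}$. One may wish to impose the constraint only on estimates produced in this way. Sufficiency is unaffected, since these are special runs. On a connected manifold, necessity is unaffected too.

\begin{proposition}\label{real}
Let $\mathcal M$ be connected and let Assumptions \ref{a1}--\ref{a3} hold. Suppose $\dim\hat N_3=d$ whenever $X_{1|1}$ and $X_{2|2}$ are produced by (\ref{kalman}), for any initial estimate, positive definite $P_0$, inputs and measurements for which these two updates are defined. Then $N_1(X,u)$ is the same for all $X$ and $u$.
\end{proposition}
\begin{proof}
See Appendix \ref{appD}.
\end{proof}

\section{Conclusion}
Under the three standing assumptions of \cite{Song}, an EKF satisfies the observability constraint exactly when the unobservable subspace of the system is constant in its atlas. A run with a zero second update reduces necessity to the dimension count that also gives invariance. No further condition on the measurement Jacobian is needed, and three is the lowest order that decides the constraint for all such systems. Systems whose observability rank keeps growing beyond order one are outside the theorem of \cite{Song}, and are not treated here.

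\appendices

\section{Proof of Lemma \ref{transport}}\label{appA}
\begin{proof}
Take a trajectory from $X$ whose first two inputs are $u,v$. Of the three block rows of $O_2$, the first two and the last two form, respectively,
\[
O_1(X,u)\qquad\text{and}\qquad O_1(f_u(X),v)\,F(X,u).
\]
As $F(X,u)$ is invertible, both nullspaces have dimension $d$. Both contain $N_2$, which also has dimension $d$, so they coincide. That is, $N_1(X,u)=F(X,u)^{-1}N_1(f_u(X),v)$.
\end{proof}

\section{Proof of Theorem \ref{nec}}\label{appB}
\begin{proof}
Fix $(X,u)$. For an arbitrary pair $(Y,v)$, take a run beginning with
\begin{equation}\label{test}
(X,u),\quad (Y,v),\quad (f_v(Y),v).
\end{equation}
Here $X_{2|2}=X_{2|1}=f_v(Y)$, so the four block rows of $\hat O_3$ pair up as
\[
\hat O_3=\begin{bmatrix}O_1(X,u)\\ O_1(f_v(Y),v)\,F(Y,v)\,F(X,u)\end{bmatrix}.
\]
The upper half has nullspace $N_1(X,u)$. By Lemma \ref{transport}, the lower half has nullspace $F(X,u)^{-1}N_1(Y,v)$. Both have dimension $d$ and contain $\hat N_3$, which also has dimension $d$, so they coincide. Hence
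\begin{equation}\label{const}
N_1(Y,v)=F(X,u)\,N_1(X,u),
\end{equation}
and the right side does not involve $(Y,v)$.
\end{proof}

\section{Proof of Theorem \ref{suf}}\label{appC}
\begin{proof}
Every $F(X,u)$ maps $\bar N$ to itself by Lemma \ref{transport}, and every $H(X)$ annihilates $\bar N$ by (\ref{O1}). Thus every block row of (\ref{obs}) annihilates $\bar N$. With (\ref{low}), this gives
\[
\bar N\subset\hat N_k\subset\hat N_1=\bar N,\qquad k\ge1,
\]
on every run, and in particular on every trajectory.
\end{proof}

\section{Proof of Proposition \ref{real}}\label{appD}
\begin{proof}
By the remark after Theorem \ref{main}, we may write $N(X)=N_1(X,u)$. If $d_0=m$, then $H\equiv0$ and $N\equiv\mathbb R^m$. Otherwise $H(Z)\ne0$ for every $Z$, and the set
\[
\mathcal D_Z=\{Y\in\mathcal U_Z:\ H(Z)\rho_Z(Y)\ne0\}
\]
is open and dense in $\mathcal U_Z$.

We first show that $N(Y)=N(Z)$ for $Y\in\mathcal D_Z$. Put $H=H(Z)$, $w=\rho_Z(Y)$ and $g=H^\top Hw$, so that $g^\top w=\|Hw\|^2>0$. The matrix
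\[
B=\frac{ww^\top}{g^\top w}+\Big(I-\frac{gg^\top}{g^\top g}\Big)
\]
satisfies $Bg=w$. (It is the familiar quasi-Newton rank-two update of the identity.) Both summands are positive semidefinite, the second has nullspace $\spn\{g\}$, and the first does not annihilate $g$. So $B$ is positive definite.

Choose an input $u$ and start the filter at $X=f_u^{-1}(Z)$ with $u_0=u$ and
\[
P_0=\hat F_0^{-1}(tB-Q_0)\hat F_0^{-\top},
\]
where $t>0$ is large enough to make $P_0$ positive definite. Then $X_{1|0}=Z$ and $P_{1|0}=tB$. Choose the measurements so that $y_1=t^{-1}S_1Hw$ and $y_2=0$. The first correction is $K_1y_1=Bg=w$, so $X_{1|1}=Y$, and the second correction is zero. With $u_1=u_2=v$, the filter therefore produces (\ref{test}). The derivation of (\ref{const}) uses only this run, and (\ref{const}) and (\ref{tr}) give $N(Y)=N(Z)$.

Now let $Z'\in\mathcal U_Z$. The sets $\mathcal D_Z$ and $\mathcal D_{Z'}$ meet the nonempty open set $\mathcal U_Z\cap\mathcal U_{Z'}$ in open dense subsets, so they share a point $Y$. Hence $N(Z')=N(Y)=N(Z)$. Thus $N$ is locally constant, and it is constant because $\mathcal M$ is connected.
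\end{proof}

\end{document}
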